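\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\wmax}{w_{\max}}
\newcommand{\Wopt}{W_{\mathrm{opt}}}

\begin{document}

\title{Max-Product for the Assignment Problem -- When to Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the outputs of max-product belief propagation for the assignment problem reveal about its convergence.
For the standard algorithm on $K_{n,n}$ (synchronous, undamped, zero initial messages, ties counted as undecided) we prove a stopping rule that does not depend on the weights: if the beliefs form a perfect matching in $n$ consecutive iterations, then this matching is the unique optimum and never changes again.
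For non-negative weights, $k$ such iterations guarantee a $(1-1/k)$-approximation.
We show that this factor is best possible for every $k$, that $n-1$ iterations do not certify convergence, and that $n-5$ iterations do not certify optimality.
Finally, with any fixed amount of damping, no weight-independent number of such iterations certifies optimality, even on $K_{3,3}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The assignment problem asks for a \emph{maximum weight matching} (MWM) among the perfect matchings of a weighted complete bipartite graph $K_{n,n}$.
It is one of the few problems for which the max-product version of Pearl's \emph{belief propagation} (BP)~\cite{pearl} is provably correct in spite of many short cycles.
In each iteration every node names the edge that it believes to be optimal, and the edges named by both endpoints form the \emph{BP matching}.
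Bayati, Shah, and Sharma~\cite{bss} prove convergence to the MWM within $\mathcal{O}(n\wmax/\varepsilon)$ iterations.
Here $\wmax$ is the largest absolute weight and $\varepsilon>0$ is the gap between the two best perfect matchings.
Bounds of this type are also known for $b$-matchings~\cite{bbcz} and flows~\cite{gsw}; random and smoothed weights are treated in~\cite{salez,brunsch}.
Holldack~\cite{holldack} shows that the bound of~\cite{bss} has the right order.
He also observes that on his slowly converging instances the BP matching is already perfect, and optimal, in iteration $n$, and that it then falls apart again.

So when may BP stop?
The gap $\varepsilon$ is not known in advance, and the usual instruction is to iterate until the outputs have converged~\cite{bbcz,holldack}.
But an observer sees only finitely many iterations.
Can all nodes agree on a wrong perfect matching, and if so, for how long?
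The convergence bound leaves room for a false agreement of length $\Theta(n\wmax/\varepsilon)$, which may be exponential in the input size.

In Theorem~\ref{thm:stop} we show that a false agreement lasts fewer than $n$ iterations, whatever the weights are, and that an agreement of length $n$ is final.
Shorter agreements yield approximation guarantees if the weights are non-negative.
Theorem~\ref{thm:tight} shows that false agreements do occur and that our bounds are exact, except for an additive constant in the number of iterations that certifies optimality.
Theorem~\ref{thm:damping} shows that damping destroys the stopping rule.

The closest earlier results are of two kinds.
Weiss and Freeman~\cite{wf} prove local optimality for \emph{fixed points} of max-product, and Sanghavi~\cite{sanghavi} follows alternating walks to show that beliefs which stay constant \emph{forever} require a tight matching LP.
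Neither hypothesis can be read off finitely many outputs.
For matchings that need not be perfect, Sanghavi, Malioutov, and Willsky~\cite{smw} show that the estimates of odd and even iterations enclose every LP optimum, so two equal consecutive estimates are conclusive.
That version of BP truncates its messages at zero, and by Theorem~\ref{thm:tight} the conclusion fails for the assignment version.
We are not aware of an earlier weight-independent stopping rule based on the outputs of the latter.

Section~\ref{sec:results} states our results, and Sections~\ref{sec:stop}, \ref{sec:tight}, and~\ref{sec:damping} prove them.
Section~\ref{sec:extensions} extends the guarantees to partial BP matchings and to $b$-matchings in arbitrary graphs.
Section~\ref{sec:conclusions} lists open questions.

\section{Stopping BP for the Assignment Problem}
\label{sec:results}

Let $n\ge2$ and let every edge $uv$ of $K_{n,n}$ have a real weight $w_{uv}$.
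We write $W(F)$ for the weight of an edge set $F$ and $\Wopt$ for the weight of an MWM.
BP starts with the messages $m^0_{u\to v}\defeq0$.
In iteration $t\ge1$ every node $u$ computes, for each neighbor $v$,
\begin{equation}\label{eq:bp}
g^t_u(v)\defeq w_{uv}-m^{t-1}_{v\to u},\qquad
m^t_{u\to v}\defeq\max_{x\ne v}\,g^t_u(x).
\end{equation}
We call $g^t_u(v)$ the \emph{offer} of $v$ to $u$.
The node $u$ \emph{believes} in $uv$ if this offer is strictly larger than all its other offers; in case of a tie $u$ believes in no edge.
This is the simplified min-sum algorithm of~\cite{bss}, whose messages are our offers, with iterations counted as in~\cite{holldack}.

\begin{theorem}[Bayati, Shah, Sharma~\cite{bss}]\label{thm:bss}
If the MWM is unique, then the BP matching equals the MWM in all iterations after the first $\mathcal{O}(n\wmax/\varepsilon)$.
\end{theorem}

Can we recognize this moment without knowing $\varepsilon$?

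\begin{theorem}\label{thm:stop}
For any weights on $K_{n,n}$, suppose that the BP matching is perfect in each of $k\ge1$ consecutive iterations.
\begin{enumerate}[label=(\alph*),noitemsep]
\item These $k$ matchings are one and the same matching $M$.
\item If the weights are non-negative, then $W(M)\ge(1-\frac1k)\Wopt$.
\item If $k\ge n$, then $M$ is the unique MWM, and $M$ is the BP matching in every later iteration.
\end{enumerate}
\end{theorem}

Hence it suffices to count consecutive iterations with a perfect BP matching and to stop when the counter reaches $n$.
This rule halts if and only if the MWM is unique, and it does so exactly $n-1$ iterations after convergence.
The next theorem shows that little can be saved.

\begin{theorem}\label{thm:tight}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every $n\ge2$ there are weights on $K_{n,n}$ such that the BP matching is the unique MWM in $n-1$ consecutive iterations, but not in the next one.
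\item For every $n\ge6$ there are non-negative weights on $K_{n,n}$ such that the first perfect BP matching lasts for $n-5$ iterations and is not an MWM.
\item For every $k\ge1$ and $\eta>0$ there are an $n$ and non-negative weights on $K_{n,n}$ such that the first perfect BP matching lasts for $k$ iterations and has weight less than $(1-\frac1k+\eta)\Wopt$.
\end{enumerate}
\end{theorem}

In particular, stopping at the first perfect BP matching guarantees no constant fraction of the optimum.

In practice, a test for unchanged outputs is often combined with damping; affinity propagation~\cite{frey} is a well-known example.
For $0<\lambda<1$, \emph{$\lambda$-damped BP} replaces the second equation in~\eqref{eq:bp} by
\[
m^t_{u\to v}\defeq\lambda\, m^{t-1}_{u\to v}+(1-\lambda)\max_{x\ne v}\,g^t_u(x).
\]
For the assignment problem this combination is unsound.

\begin{theorem}\label{thm:damping}
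For every $0<\lambda<1$ there is a $t_0$ with the following property.
For every $0<\varepsilon<1$ there are non-negative weights on $K_{3,3}$ with $\wmax=\frac5{1-\lambda}$ and gap $\varepsilon$ such that $\lambda$-damped BP outputs the same suboptimal perfect matching in all iterations $t_0\le t<\frac{1-\lambda}{16\varepsilon}$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:stop}}
\label{sec:stop}

The idea is to look at the moment just \emph{before} an agreement begins.
Take a cycle that alternates with respect to the agreed matching.
At that moment some node of the cycle does not yet believe in its matching edge, and its two messages along the cycle record this fact.
They travel around the cycle in opposite directions, and nodes that agree with the matching cannot erase the record.
When the two messages meet again, together they have passed every edge of the cycle exactly once.

We first introduce coordinates in which a message that is merely forwarded keeps its value.
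Let $C$ be a cycle of length $2\ell$ with nodes $v_i$, $i\in\mathbb Z$, where $v_{i+2\ell}=v_i$.
Call the edge $v_iv_{i+1}$ \emph{even} or \emph{odd} according to the parity of $i$.
Let $\delta(C)$ be the weight of the even edges of $C$ minus the weight of its odd edges.
Define
\[
h_0\defeq0,\qquad h_{i+1}-h_i\defeq(-1)^iw_{v_iv_{i+1}},
\]
and
\begin{align*}
R^t_i&\defeq h_i+(-1)^i\,m^t_{v_i\to v_{i+1}},\\
L^t_i&\defeq h_i+(-1)^i\,m^t_{v_i\to v_{i-1}}.
\end{align*}
Increasing $i$ by $2\ell$ increases each of $h_i$, $R^t_i$, and $L^t_i$ by $\delta(C)$.
The definition of the offers gives
\begin{equation}\label{eq:offers}
\begin{aligned}
R^{t-1}_{i-1}&=h_i+(-1)^i\,g^t_{v_i}(v_{i-1}),\\
L^{t-1}_{i+1}&=h_i+(-1)^i\,g^t_{v_i}(v_{i+1}).
\end{aligned}
\end{equation}

Call $v_i$ \emph{loyal} at time $t\ge1$ if it believes in its even edge, and thus not in its odd edge.
No node is loyal at time $0$.
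Let $x$ and $y$ be the neighbors of $v_i$ along its even and its odd edge, respectively.
If $v_i$ is loyal, then
\begin{equation}\label{eq:local}
g^t_{v_i}(y)\le m^t_{v_i\to x}<m^t_{v_i\to y}\le g^t_{v_i}(x).
\end{equation}
Otherwise $m^t_{v_i\to x}\ge m^t_{v_i\to y}$, because either $t=0$ or the message to $x$ equals the largest offer.
We have $x=v_{i+1}$ for even $i$ and $x=v_{i-1}$ for odd $i$.
So for both parities
\begin{align}
R^{t-1}_{i-1}\le R^t_i&<L^t_i\le L^{t-1}_{i+1}&&\text{if $v_i$ is loyal at time $t$,}\label{eq:loyal}\\
R^t_i&\ge L^t_i&&\text{otherwise.}\label{eq:disloyal}
\end{align}

\begin{lemma}[Echo Lemma]\label{lemma:echo}
If all nodes of a cycle $C$ of length $2\ell$ are loyal in $\ell$ consecutive iterations, then $\delta(C)>0$.
\end{lemma}

Note that the lemma assumes nothing about the beliefs outside $C$.

\begin{proof}[Proof of Lemma~\ref{lemma:echo}]
Let $s\ge0$ be the last time before these iterations at which some node $v_i$ of $C$ is not loyal.
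Then all nodes of $C$ are loyal at the times $s+1,\dots,s+\ell$.
Applying~\eqref{eq:loyal} at these times and~\eqref{eq:disloyal} at time $s$, we obtain
\begin{align*}
R^s_i\le R^{s+\ell}_{i+\ell}<L^{s+\ell}_{i+\ell}\le L^s_{i+2\ell}
&=L^s_i+\delta(C)\\
&\le R^s_i+\delta(C).\qedhere
\end{align*}
\end{proof}

\begin{example}
The initial messages matter.
On $K_{2,2}$ every message is merely forwarded, so $R^t_i=R^0_{i-t}$ and $L^t_i=L^0_{i+t}$.
Start with the message $B$ on the odd edges and $0$ on the even edges.
Then $L^t_i-R^t_i=B+h_{i+t}-h_{i-t}$.
For large $B$ all nodes stay loyal as long as we wish, even if $\delta(C)<0$.
In contrast, convergence to a unique MWM holds for arbitrary initial messages~\cite[Section~4.4]{bbcz}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:stop}(a)]
Fix a cycle $C$.
We claim that for every $t\ge0$ there are indices $j\le i$ of equal parity with
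\begin{equation}\label{eq:pair}
R^t_i\ge L^t_j.
\end{equation}
If some node is not loyal at time $t$, as is the case for $t=0$, then~\eqref{eq:disloyal} provides such a pair with $i=j$.
Otherwise take a pair $(i,j)$ for time $t-1$.
By~\eqref{eq:loyal} we have $R^t_{i+1}\ge R^{t-1}_i\ge L^{t-1}_j\ge L^t_{j-1}$, which proves the claim.

Now assume that the BP matchings $M$ and $M'$ of the iterations $t$ and $t+1$ are perfect and different.
Let $C$ be a cycle of $M\triangle M'$ whose even edges lie in $M$.
At time $t$ all nodes of $C$ are loyal, so $L^t_j>R^t_j$ for all $j$.
At time $t+1$ the node $v_{j+1}$ receives a larger offer along its odd edge than along its even edge.
By~\eqref{eq:offers} this means $R^t_j>L^t_{j+2}$.
Hence
\[
L^t_j>R^t_j>L^t_{j+2}>R^t_{j+2}>\cdots
\]
for every $j$, contradicting~\eqref{eq:pair}.
\end{proof}

Part (b) is a special case of the next lemma.
It combines the Echo Lemma with the averaging argument that is customary for matchings without short augmentations (see, e.g.,~\cite{pettie}).

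\begin{lemma}\label{lemma:average}
Let the weights be non-negative, and let $M$ be contained in the BP matching in $k$ consecutive iterations.
Then $W(M)\ge(1-\frac1k)W(M')$ for every matching $M'$ that covers the same nodes as $M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:average}]
We may assume $k\ge2$.
It suffices to prove the inequality on each cycle $C$ of $M\triangle M'$.
Let $2\ell$ be the length of $C$.
If $\ell\le k$, then Lemma~\ref{lemma:echo} gives $W(M\cap C)>W(M'\cap C)$.

If $\ell>k$, consider the $\ell$ subpaths $P$ of $C$ that consist of $k$ edges of $M$ and $k-1$ edges of $M'$.
An edge of non-negative weight closes $P$ to a cycle of length $2k$.
Thus Lemma~\ref{lemma:echo} gives $W(M\cap P)>W(M'\cap P)$.
Summing over all $P$ yields $k\,W(M\cap C)>(k-1)\,W(M'\cap C)$.
\end{proof}

It remains to show that an agreement of length $n$ never ends.
For this purpose we describe exactly how long an agreement lasts.
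Fix a perfect matching $M$.
A \emph{$j$-walk}, for $j\ge1$, is a walk $P=(u_0,\dots,u_{2j})$ whose edge $u_iu_{i+1}$ lies in $M$ if and only if $i$ is even.
Its \emph{slack} at time $t$ is
\[
\sigma^t(P)\defeq\sum_{i=0}^{2j-1}(-1)^iw_{u_iu_{i+1}}-m^t_{u_0\to u_1}+m^t_{u_{2j}\to u_{2j-1}}.
\]
Let $d^t_j$ be the minimum slack of a $j$-walk at time $t$.

\begin{lemma}\label{lemma:walks}
$M$ is the BP matching in all iterations $s+1,\dots,s+k$ if and only if $d^s_1,\dots,d^s_k>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:walks}]
A $1$-walk has slack $g^{t+1}_{u_1}(u_0)-g^{t+1}_{u_1}(u_2)$ at time $t$.
So $M$ is the BP matching of iteration $t+1$ if and only if $d^t_1>0$.
In that case every $j$-walk $P$ satisfies
\begin{equation}\label{eq:linear}
\begin{aligned}
m^{t+1}_{u_0\to u_1}&=\max_{y:\,u_0y\notin M}\big(w_{u_0y}-m^t_{y\to u_0}\big),\\
m^{t+1}_{u_{2j}\to u_{2j-1}}&=\min_{x:\,u_{2j}x\in M}\big(w_{u_{2j}x}-m^t_{x\to u_{2j}}\big).
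\end{aligned}
\end{equation}
(The minimum has a single term here; we need this form in Section~\ref{sec:extensions}.)
Therefore
\[
\sigma^{t+1}(P)=\min_{x,y}\ \sigma^t(x,u_{2j},\dots,u_0,y).
\]
The walks on the right are $(j+1)$-walks, and every $(j+1)$-walk arises from some $P$.
Hence $d^{t+1}_j=d^t_{j+1}$.

Consequently, if $M$ is the BP matching in the iterations $s+1,\dots,s+k-1$, then $d^s_k=d^{s+k-1}_1$.
This number is positive if and only if $M$ is the BP matching of iteration $s+k$.
The lemma follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}(c)]
Let $M$ be the BP matching in the iterations $s+1,\dots,s+n$.
No cycle is longer than $2n$.
By the Echo Lemma, $\delta(C)>0$ for every alternating cycle $C$ whose even edges are those in $M$.
Any other perfect matching differs from $M$ by such cycles, so $M$ is the unique MWM.

Lemma~\ref{lemma:walks} gives $d^s_1,\dots,d^s_n>0$.
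Let $P$ be a $j$-walk with $j>n$.
Among its $2j-1>2n$ inner nodes there is a repetition, and a closest repetition encloses an alternating cycle $C$.
Cutting out $C$ leaves an $i$-walk with $1\le i<j$ that has the same first and last edge as $P$.
Its slack is $\sigma^s(P)-\delta(C)<\sigma^s(P)$.
By induction, $d^s_j>0$ for all $j$.
By Lemma~\ref{lemma:walks}, $M$ is the BP matching in all iterations after $s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
\label{sec:tight}

For part (a) we use Holldack's cycle with one heavy edge~\cite{holldack} and observe it shortly before convergence.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Fix a Hamiltonian cycle of $K_{n,n}$.
Its even edges get weight $3$, one odd edge gets weight $3n-1$, and the other odd edges get weight $0$.
All remaining edges get weight $-20n^3$.
The even edges form the unique MWM $M$.

Every maximum in~\eqref{eq:bp} includes an offer along the cycle, so $|m^t_{u\to v}|\le3nt$ by induction.
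Thus for $t\le3n^2$ the two best offers of each node arrive along the cycle, and $R^t_i=h_{i-t}$ and $L^t_i=h_{i+t}$.
By~\eqref{eq:loyal} and~\eqref{eq:disloyal}, the BP matching is $M$ if and only if
\[
\min_i\,(h_{i+t}-h_{i-t})=3t-(3n-1)\lceil t/n\rceil>0.
\]
For $t=jn+\ell$ with $1\le\ell\le n$ this condition reads $j+3\ell>3n-1$.
It holds for $j=3n-6$ and $\ell=2,\dots,n$, and it fails for $j=3n-5$ and $\ell=1$.
\end{proof}

For parts (b) and (c) we have to create a false agreement.
The plan is to lure two adjacent nodes away from an alternating cycle.
The rest of the cycle is a path, and it settles on the wrong matching.
Then we withdraw the lure.
The two nodes join each other, and the agreement survives until their echo has travelled around the cycle.

We model the lure as follows.
Let $\gamma>0$, let $\theta_u$ be a real number for each node $u$, and put $z_u(t)\defeq\theta_u-\gamma t$.
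\emph{BP with outside offers} has the messages $m^1_{u\to v}\defeq z_u(1)$ and no beliefs in iteration $1$.
For $t\ge2$ it follows~\eqref{eq:bp}, except that $u$ has the additional offer $z_u(t)$.
This offer takes part in every maximum, and $u$ believes in an edge only if that edge also beats $z_u(t)$.

\begin{lemma}[Decoy Lemma]\label{lemma:decoy}
Let weights on $K_{n,n}$, outside offers, and a horizon $t^*\ge1$ be given, and put
\[
Z\defeq\wmax+\max_u|\theta_u|+2\gamma t^*.
\]
The graph can be extended to $K_{n+4,n+4}$, with non-negative new weights, such that ordinary BP behaves as follows in the iterations $1,\dots,t^*$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The eight new nodes believe in a fixed matching $D$ among themselves, and $W(D)=8Z+4\gamma$.
\item An old node believes in an old edge if and only if it does so in BP with outside offers.
\end{enumerate}
\end{lemma}

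The construction imitates a price war in the auction algorithm~\cite{bertsekas}.
Each old node is offered two equally good items.
It therefore never bids high enough for either of them to disturb the war.

\begin{proof}[Proof of Lemma~\ref{lemma:decoy}]
We build one gadget for each layer.
It consists of two \emph{bidders} $x_1,x_2$ in that layer and two \emph{items} $y_1,y_2$ in the opposite layer.
Set
\begin{gather*}
w_{x_1y_1}=w_{x_2y_2}\defeq2Z+\gamma,\quad
w_{x_1y_2}=w_{x_2y_1}\defeq2Z-\gamma,\\
w_{uy_1}=w_{uy_2}\defeq Z+\theta_u-\gamma
\end{gather*}
for the old nodes $u$ of the layer.
All other new edges get weight $0$.
Let $D$ consist of the edges $x_iy_i$ of both gadgets.

If all messages start at $Z$ instead of $0$, then all messages of iteration $t$ change by $(-1)^tZ$, and no belief changes.
We use this start and prove the following for $0\le t\le t^*$.
\begin{enumerate}[label=(\roman*),noitemsep]
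\item $y_i$ sends at most $Z+\gamma t$ to $x_i$ and exactly $Z+\gamma t$ to all other neighbors.
\item $x_i$ sends exactly $Z-\gamma t$ to $y_i$ and at least $Z-\gamma t$ to all other neighbors.
\item Every message of an old node $u$ is at least $z_u(t)$.
\end{enumerate}
These statements hold for $t=0$.
Assume them for $t-1$.

The item $y_i$ receives the offer $Z+\gamma t$ from $x_i$.
The offers of the other bidder of its gadget and of the old nodes are at most $Z+\gamma(t-2)$, and the offers of the items of the other gadget are negative.
So $y_i$ believes in $x_iy_i$, and (i) holds.

The bidder $x_i$ receives at least $Z-\gamma(t-2)$ from $y_i$ and exactly $Z-\gamma t$ from the other item of its gadget.
An old node $v$ offers at most $-z_v(t-1)$, and a bidder of the other gadget offers at most $-Z+\gamma(t-1)$.
Both values are below $Z-\gamma t$ by the choice of $Z$.
So $x_i$ believes in $x_iy_i$, and (ii) holds.

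An old node $u$ receives exactly $z_u(t)$ from each of its two adjacent items.
At least one of these two offers enters each of its messages, which proves (iii).
Its two other new neighbors are bidders and offer at most $-Z+\gamma(t-1)<z_u(t)$.
Thus the best offer of a new node to $u$ is precisely $z_u(t)$.
For $t=1$ all offers of old nodes are at most $\wmax-Z<z_u(1)$, so $u$ sends $z_u(1)$ and believes in no edge.
Hence the messages along old edges are those of BP with outside offers, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b) and (c)]
Let $k,q\ge1$ and $K\ge3$ be integers, and put
\[
\mu\defeq(k-1)K+2,\qquad\nu\defeq kK>\mu.
\]
Take $q$ disjoint copies of the cycle $v_0,\dots,v_{2k+1}$.
The even edges have weight $\mu$ and form the matching $M$.
The odd edges have weight $\nu$ and form the matching $M'$.
All other edges between nodes of even and odd index have weight $0$.
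We write $M(u)$ and $M'(u)$ for the partners of $u$.

The copies of $v_0$ and $v_1$ are \emph{special}, and all other nodes are \emph{regular}.
For $1\le i\le k$ define
\[
\pi(v_{2i})\defeq(i-1)K+1,\qquad\pi(v_{2i+1})\defeq(k-i)K.
\]
Then $0\le\pi\le\nu$, and for every edge $uv$ between regular nodes
\begin{equation}\label{eq:potential}
\begin{aligned}
\pi(u)+\pi(v)&=w_{uv}-1&&\text{if }uv\in M,\\
\pi(u)+\pi(v)&\ge w_{uv}+1&&\text{if }uv\notin M.
\end{aligned}
\end{equation}
Choose an integer $T\ge2\nu+1$ and let $\gamma\defeq T+\nu$.
We run BP with the outside offers
\[
z_u(t)\defeq\begin{cases}
\gamma(T-t)&\text{if $u$ is special,}\\
\pi(u)-\gamma(t-1)&\text{if $u$ is regular.}
\end{cases}
\]
The next two propositions describe the time before and after the lure is withdrawn.

\begin{proposition}\label{prop:lure}
In iteration $t$ with $1\le t\le T$, a special node believes in no edge and sends $\gamma(T-t)$ to all neighbors.
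A regular node $u$ sends at most $\pi(u)-(t-1)$ to $M(u)$ and at least $\pi(u)+(t-1)$ to all other neighbors.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lure}]
For $t=1$ this is the definition.
Let $2\le t\le T$ and assume the claim for $t-1$.
Every offer made by a special node is at most $\nu-\gamma=-T$.

By~\eqref{eq:potential}, a regular node $u$ receives at least $\pi(u)+(t-1)$ from $M(u)$ and at most $\pi(u)-(t-1)$ from any other regular node.
The offers of special nodes and the outside offer obey the latter bound as well.
This gives the claim for $u$.

A special node receives at most $\nu-(t-2)$ from a regular node.
This is less than $\gamma$, and it is negative for $t=T$.
So its outside offer $\gamma(T-t)\ge0$ beats all its other offers.
\end{proof}

\begin{proposition}\label{prop:release}
In the iterations $T+1,\dots,T+k$ every node believes in its edge of $M$.
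\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:release}]
We follow the echo with two node sets and two numbers.
Let $P_0=Q_0$ be the set of special nodes, let $a_0=c_0=0$, and put
\begin{align*}
P_{j+1}&\defeq M(Q_j),&a_{j+1}&\defeq\mu-c_j,\\
Q_{j+1}&\defeq M'(P_j),&c_{j+1}&\defeq\nu-a_j.
\end{align*}
Then $c_j-a_j=j(K-2)$.
Moreover $c_j\ge0$, because $c_1=\nu$ and $c_{j+2}=c_j+K-2$.
On each cycle, $P_j$ and $Q_j$ are the sets $\{v_{-j},v_{1+j}\}$ and $\{v_j,v_{1-j}\}$ in some order, with indices modulo $2k+2$.
Hence $P_j\cap Q_j=\emptyset$ for $1\le j\le k$.
With $[\,\cdot\,]$ denoting an indicator, let
\[
A_j(u)\defeq a_j+\nu[u\notin P_j],\quad
C_j(u)\defeq c_j-\nu[u\notin Q_j].
\]

We claim that in iteration $T+j$ every node $u$ sends at most $C_j(u)$ to $M(u)$ and at least $A_j(u)$ to all other neighbors.
For $j=0$ this follows from Proposition~\ref{prop:lure}, since $T-1\ge2\nu$.
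Assume the claim for $j$ and consider the offers to $u$ in iteration $T+j+1$.
\begin{itemize}[noitemsep]
\item $M(u)$ offers at least $\mu-C_j(M(u))=A_{j+1}(u)$.
\item $M'(u)$ offers at most $\nu-A_j(M'(u))=C_{j+1}(u)$.
\item Any other neighbor offers at most $-a_j=c_{j+1}-\nu\le C_{j+1}(u)$.
\item The outside offer is at most $-\nu\le C_{j+1}(u)$.
\end{itemize}
This proves the claim for $j+1$.
It also shows that in iteration $T+j$ with $1\le j\le k$, the offer of $M(u)$ exceeds every other offer by at least
\[
A_j(u)-C_j(u)\ge\nu-j(K-2)>0.\qedhere
\]
\end{proof}

Now apply the Decoy Lemma with $t^*=T+k$.
We obtain non-negative weights on $K_{n,n}$ with $n=q(k+1)+4$.
Up to iteration $T$ the BP matching misses the special nodes.
In the next $k$ iterations it is the perfect matching $M\cup D$, and
\[
\frac{W(M\cup D)}{\Wopt}\le\frac{q(k+1)\mu+W(D)}{q(k+1)\nu+W(D)}<1.
\]
The choice $q=1$ and $k=n-5$ proves (b).
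The weight $W(D)$ does not depend on $q$.
So for $q\to\infty$ the middle term tends to $\mu/\nu=1-\frac1k+\frac2{kK}$.
Choosing first $K$ and then $q$ large proves (c).
\end{proof}

These conclusions rest on finitely many strict inequalities between offers, and offers are continuous in the weights.
Thus (b) and (c) survive small perturbations, and we may also require a unique MWM.

The construction shows in addition that it is not enough to wait until the outputs stop changing.
No belief changes in the iterations $2,\dots,T$, although the BP matching is not perfect, and $T$ can be arbitrarily large already on $K_{6,6}$.

\section{Proof of Theorem~\ref{thm:damping}}
\label{sec:damping}

The Echo Lemma relies on two messages travelling around a cycle without fading.
Damping averages them with the other messages on the cycle.
We exploit this on a cycle with two equally heavy matchings, where a single disturbance in the first iteration decides the outcome for good.

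\begin{proof}[Proof of Theorem~\ref{thm:damping}]
Let the layers be $\{\alpha_1,\alpha_2,\alpha_3\}$ and $\{\beta_1,\beta_2,\beta_3\}$, let $H\defeq\frac5{1-\lambda}$, and set
\[
(w_{\alpha_i\beta_j})\defeq\begin{pmatrix}1+\varepsilon&0&1\\1&0&0\\0&0&H\end{pmatrix}.
\]
The diagonal is the unique MWM.
The second best perfect matching is $M\defeq\{\alpha_1\beta_2,\alpha_2\beta_1,\alpha_3\beta_3\}$, and the gap is $\varepsilon$.

We first analyze the run for $\varepsilon=0$.
Consider the cycle $C$ with $(v_0,v_1,v_2,v_3)=(\alpha_1,\beta_2,\alpha_2,\beta_1)$, whose even edges lie in $M$.
We have $(h_0,h_1,h_2,h_3)=(0,0,0,1)$ and $\delta(C)=0$, so indices may be read modulo $4$.
Equation~\eqref{eq:offers} remains valid under damping.
The first iteration yields
\[
R^1=(1-\lambda,\,0,\,0,\,\lambda),\quad
L^1=(1-\lambda,\,0,\,1-\lambda,\,\lambda).
\]
We claim that the following holds for all $t\ge1$.
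\begin{enumerate}[label=(\roman*),noitemsep]
\item All $R^t_i$ and $L^t_i$ lie in $[0,1]$.
\item Messages from $C$ to $\alpha_3$ and $\beta_3$ lie in $[-1,1]$.
\item Messages from $\alpha_3$ and $\beta_3$ to $C$ are at least $3$.
\item Messages between $\alpha_3$ and $\beta_3$ are at most $2$.
\end{enumerate}
This is true for $t=1$, since $(1-\lambda)H=5$.
Assume it for $t$.
In iteration $t+1$ the nodes $\alpha_3$ and $\beta_3$ receive at least $H-2\ge3$ from each other and at most $2$ from $C$.
This preserves (iii) and (iv).
A node of $C$ receives two offers in $[-1,1]$ along $C$, by~\eqref{eq:offers}, and a third offer of at most $-2$.
This preserves (ii) and shows that
\begin{align*}
R^{t+1}_i&=\lambda R^t_i+(1-\lambda)R^t_{i-1},\\
L^{t+1}_i&=\lambda L^t_i+(1-\lambda)L^t_{i+1},
\end{align*}
which preserves (i).

Both recursions are given by irreducible, aperiodic, doubly stochastic matrices.
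So the entries of $R^t$ and $L^t$ converge to the averages of $R^1$ and $L^1$, respectively.
By~\eqref{eq:offers}, the offer to $v_i$ along its even edge minus the offer along its odd edge is
\[
L^{t-1}_{i+1}-R^{t-1}_{i-1}\ \longrightarrow\ \tfrac{1-\lambda}4\qquad(t\to\infty).
\]
Hence there is a $t_0$, depending only on $\lambda$, such that for $t\ge t_0$ all six nodes prefer their edge of $M$ to both other edges by at least $\frac{1-\lambda}8$.

Now let $\varepsilon>0$.
By induction, all offers and messages of iteration $t$ differ by at most $t\varepsilon$ from those of the run above.
Therefore the BP matching is still $M$ whenever $t\ge t_0$ and $2t\varepsilon<\frac{1-\lambda}8$.
\end{proof}

\section{Partial Matchings and $b$-Matchings}
\label{sec:extensions}

We return to undamped BP.
Holldack's approximate BP algorithm~\cite{holldack} completes the current BP matching to a perfect matching.
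Since the Echo Lemma is local, it gives a guarantee for this and every other completion, provided that most edges have been stable for a few iterations.

\begin{proposition}\label{prop:partial}
Let the weights on $K_{n,n}$ be non-negative.
If the same $n-r$ edges belong to the BP matching in $k$ consecutive iterations, then every perfect matching that contains them has weight at least $(1-\frac1k)(\Wopt-2r\wmax)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:partial}]
Let $M$ consist of these edges.
From an MWM delete the at most $2r$ edges that touch a node not covered by $M$.
Extend the rest to a matching $M'$ on the nodes of $M$.
Then $W(M')\ge\Wopt-2r\wmax$, and Lemma~\ref{lemma:average} applies.
\end{proof}

Next let $G$ be any weighted simple graph with integers $1\le b_u<\deg(u)$.
A \emph{perfect $b$-matching} has exactly $b_u$ edges at each node $u$.
Its LP relaxation allows edge values in $[0,1]$ subject to the same degree equations.
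BP for this problem~\cite{bbcz} replaces the maximum in~\eqref{eq:bp} by the $b_u$-th largest value.
A node $u$ believes in the edges of its $b_u$ best offers if these are strictly larger than all its other offers, and in no edge otherwise.
As before, the output consists of the edges in which both endpoints believe.

\begin{proposition}\label{prop:b}
Let $G$ have $N$ nodes, and suppose that BP outputs a perfect $b$-matching in each of $N$ consecutive iterations.
Then these outputs and all later ones are equal, and they are the unique optimum of the LP relaxation.
For bipartite $G$, $\lceil N/2\rceil$ iterations suffice.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:b}]
Let $G$ be bipartite and $n\defeq\lceil N/2\rceil$.
A node $u$ sends its $(b_u+1)$-th largest offer along the edges in which it believes, and its $b_u$-th largest offer along all other edges.
Call a node of a cycle loyal if it believes in its even edge and not in its odd edge.
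Then a loyal node satisfies~\eqref{eq:local}, and any other node sends at least as much along its even edge as along its odd edge.
Thus~\eqref{eq:loyal} and~\eqref{eq:disloyal} hold.
So does~\eqref{eq:linear} whenever the output of iteration $t+1$ is the perfect $b$-matching $M$.

The symmetric difference of two perfect $b$-matchings splits into edge-disjoint alternating cycles: orienting their edges in opposite directions between the layers gives a digraph with equal in- and out-degrees.
Apart from the bound $2n$ on the number of nodes, nothing else was used in the proofs of Theorem~\ref{thm:stop}(a) and (c).
So the output never changes again and is the unique optimal perfect $b$-matching.
The LP of a bipartite graph has integral vertices, hence the output is also the unique LP optimum.

For arbitrary $G$ we pass to the bipartite double cover, as in~\cite{bbcz}.
It has $2N$ nodes, and its messages are copies of those in $G$.
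By the bipartite case, the lifted output never changes again and is the unique LP optimum of the cover.
Every other LP solution for $G$ lifts to another LP solution for the cover, and lifting doubles the weight.
The claim follows.
\end{proof}

In particular, if the LP has a fractional optimum, then BP never outputs perfect $b$-matchings $N$ times in a row.

\section{Conclusions}
\label{sec:conclusions}

The convergence time of BP for the assignment problem depends on the weights, but the time needed to recognize convergence does not.
For the standard algorithm on $K_{n,n}$, the least number of consecutive perfect BP matchings that certifies convergence is exactly $n$.
For non-negative weights, the best approximation factor that $k$ of them certify for all $n$ is exactly $1-\frac1k$.
The stopping rule is lost with damping or with arbitrary initial messages.

For $n\ge6$, the least number of consecutive perfect BP matchings that certifies optimality alone lies between $n-4$ and $n$; we have not determined it.
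Our arguments also use that an edge is either taken or not.
Does BP for minimum cost flows~\cite{gsw} admit a cost-independent stopping rule once capacities larger than one are allowed?

\end{document}
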